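\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{claim}{Claim}

\newcommand{\BF}[1]{{\bfseries\boldmath #1}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}

\title{The linear entropy of digraphs takes finitely many values\\ in every bounded interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear entropy of a digraph over a field is its asymptotic guessing number for vector linear strategies of arbitrary block length. Gadouleau showed that the entropy of undirected graphs takes finitely many values below any bound, and asked whether this holds for digraphs. We prove that it does for the linear entropy. We deduce this from an exact reduction theorem: in a digraph with a feedback vertex set of size $k$, all but a bounded number of vertices can be eliminated without changing the linear entropy over a given field. The bound depends only on $k$, and is not effective. Nonlinear strategies are not covered.
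\end{abstract}

\section{Introduction}

\subsection{Entropy and linear entropy of digraphs}

A \BF{finite dynamical system} on a digraph $D$ places a symbol on each vertex and updates it as a function of the symbols on its in-neighbours. The \BF{entropy} of $D$ is the supremum of $\log_q|\Fix(f)|$ over all alphabet sizes $q$ and all such systems $f$. Riis \cite{Rii07} observed that this quantity governs \BF{network coding}. Indeed, if each source of an acyclic multiple unicast network is identified with its destination, then the fixed points are the correctly decoded messages (see also \cite{GR11}).

The most studied network codes are the vector linear ones, where the symbols are vectors over a field $F$ and all functions are linear. Restricting to these gives the \BF{linear entropy} $H_F(D)$. Since the length of the vectors is unbounded, this remains a complicated parameter. For instance, it is undecidable whether a network has approximate vector linear solutions \cite{KY22}.

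\subsection{The set of possible values}

Gadouleau \cite{Gad15} proved that undirected graphs have finitely many entropies in $[0,k]$, by reducing each graph to one of bounded size. Haviv \cite{Hav25} obtained kernels of linear size for undirected graphs. Both ask what happens for digraphs \cite[Question 3.4]{Gad15}, \cite[Section 1.1]{Hav25}.

Two neighbouring parameters do not take finitely many values. The entropies of closure operators are dense above one \cite{Gad14}. The fractional cycle packing number, which is the value achieved by routing, accumulates at two: for odd $n\ge5$, the circulant digraph on $\mathbb Z_n$ with steps $1$ and $2$ has value $2n/(n+1)$. On the positive side, boundedly many coding nodes suffice for acyclic multicast with bounded rate and number of receivers \cite{LSB06}, and for two unit-rate sessions with boundedly many receivers \cite{SCFY10}. Scalar linear solvability is decidable in polynomial time when the finite field and the number of sessions are fixed \cite{INP08}. Minimum cuts between boundedly many terminals are preserved by a reduction of bounded size \cite{KW20}.

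We prove that the linear entropy is also preserved by a reduction of bounded size. This gives a positive answer to Gadouleau's question for vector linear codes. Our arguments use linearity throughout, and say nothing about the values of the unrestricted entropy.

\subsection{Outline}

Section \ref{sec:background} gives the definitions and the results that we quote. Section \ref{sec:results} states the reduction theorem, derives its consequences, and then proves it.

\section{Background}\label{sec:background}

Digraphs may have loops. Paths are directed, and disjoint means vertex-disjoint. Let $\tau(D)$ be the minimum size of a feedback vertex set of $D$, and $\nu(D)$ the maximum number of disjoint cycles. If $I$ is an acyclic set of vertices, the \BF{reduction} $D^{-I}$ \cite{GRF15} has vertex set $V(D)\setminus I$. It has an arc $(u,v)$ whenever $D$ has a walk of positive length from $u$ to $v$ whose inner vertices all lie in $I$.

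A \BF{code} on $D$ over $F$ consists of a space $M_v=F^{d_v}$ for each vertex and a linear map $A_{uv}:M_u\to M_v$ for each arc. Its fixed points are the solutions of $x_v=\sum_uA_{uv}x_u$. The \BF{linear entropy} is
$$
H_F(D):=\sup\{\dim\Fix(A)/d : d\ge1,\ A\text{ is a code with all }d_v\le d\}.
$$
We write $H_{\rm lin}(D)$ for its supremum over all finite fields. Routing along cycles gives $H_F(D)\ge\nu(D)$, and substituting the equations of the vertices in $I$ gives
\begin{equation}\label{eq:monotone}
H_F(D)\le H_F(D^{-I}).
\end{equation}
A code over an extension of degree $e$ is a code over $F$ with all dimensions multiplied by $e$. Hence $H_F$ does not change if $F$ is replaced by its algebraic closure.

Besides the theorems of Dilworth, Menger and Ramsey, we use the following two results.

\begin{theorem}[\cite{RRST96}]\label{th:RRST}
For every $k$ there is $t(k)$ such that $\nu(D)\le k$ implies $\tau(D)\le t(k)$.
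\end{theorem}

\begin{theorem}[\cite{CJRW89,Gee99}]\label{th:completion}
Consider a matrix over a field with some entries unspecified. A cover is a set of rows and columns containing all unspecified entries. The maximum rank of a completion equals the minimum, over all covers, of the size of the cover plus the rank of the matrix left after deleting it.
\end{theorem}

We shall work in an ultraproduct of finite counterexamples. An object is \BF{internal} if it is an ultraproduct of objects in the factors. By \L o\'s's theorem, linear algebra and finite combinatorics apply to internal objects. Sizes and dimensions are nonstandard integers, while ``finite'' keeps its ordinary meaning.

A \BF{gap} of an interval of nonstandard integers is a partition into a nonempty initial segment without a largest element (the left side) and the rest (the right side). The right side has no least element. A \BF{neighbourhood} of the gap is an interval meeting both sides. We need two standard facts.
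\begin{itemize}
\item[(G1)] If a neighbourhood is chosen for every gap, then finitely many of them cover all but finitely many elements.
\item[(G2)] Let $s$ be on the left of a gap. An internal property which holds for $(s,t]$ for all $t>s$ on the left also holds for all small enough $t$ on the right. Hence an internal property of all small neighbourhoods holds for some $(s,t]$ with $t$ on the left, once $s$ is close enough to the gap.
\end{itemize}
If (G1) failed, a nonprincipal ultrafilter avoiding all the chosen neighbourhoods would define a further gap. For (G2), consider the least $t$ for which the property fails.

For subspaces $E,E'$ of a vector space, we write $[E:E']=\dim(E+E')-\dim E'$.

\section{Main results}\label{sec:results}

\begin{theorem}\label{th:reduction}
For every $k$ there is $n(k)$ with the following property. Let $F$ be a field and let $D$ be a digraph with a feedback vertex set $S$ of size at most $k$. Then there is $I\subseteq V(D)\setminus S$ such that $D^{-I}$ has at most $n(k)$ vertices and
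$$
H_F(D^{-I})=H_F(D).
$$
\end{theorem}

\begin{theorem}\label{th:finite}
For every $k$ and every field $F$, the set $\{H_F(D):D\text{ a digraph}\}\cap[0,k]$ is finite, and its size is bounded independently of $F$. The function $H_{\rm lin}$ also takes finitely many values in $[0,k]$.
\end{theorem}

\begin{proof}
If $H_F(D)\le k$ for some $F$, then $\tau(D)\le t(k)$ by Theorem \ref{th:RRST}. Let $\mathcal R(D)$ be the set of isomorphism types of reductions of $D$ with at most $n(t(k))$ vertices. By \eqref{eq:monotone} and Theorem \ref{th:reduction}, we have $H_F(D)=\min_{D'\in\mathcal R(D)}H_F(D')$ for every field $F$. There are finitely many possibilities for $\mathcal R(D)$.
\end{proof}

\begin{corollary}
For fixed $k$ and $F$ there exists a polynomial-time algorithm which, given $D$, either reports that $H_F(D)>k$ or identifies $H_F(D)$ among the possible values in $[0,k]$.
\end{corollary}

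\begin{proof}
Test by exhaustive search whether $\tau(D)\le t(k)$. If so, compute $\mathcal R(D)$ by exhaustive search and consult a finite table. (We do not claim that the table can be computed from $k$.)
\end{proof}

The rest of the paper proves Theorem \ref{th:reduction}. By convexity, a digraph that cannot be reduced has a nearly optimal code in which no vertex can save space. We show that such a code can be rewritten locally so that some coordinates are merely copied along paths. These coordinates can be borrowed for other computations, provided that they are restored. This forces the digraph to consist of boundedly many paths, along which the code loses no information except in boundedly many places. However, we can arrange beforehand that it loses a little in many places.

Computing in occupied registers is the idea of catalytic computation \cite{BC92,BCK14}. Matrix completion was applied to network coding in \cite{HKM05}.

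\subsection{Codes without savings}

Assume that $F$ is algebraically closed. Let $G=D-S$, and number its vertex set $V$ in a topological order. Consider a code with $d_s=d$ for all $s\in S$. An \BF{input} $\xi=(x_s)_{s\in S}$ and an \BF{injection} $p\in\bigoplus_{v\in V}M_v$ determine a \BF{state} $x(\xi,p)$ by
$$
x_v=\sum_uA_{uv}x_u+p_v\qquad(v\in V),
$$
and an \BF{output} $(\sum_uA_{us}x_u)_{s\in S}$. For $p=0$ the output is $T\xi$, where $T$ is the \BF{transfer matrix}, and $\dim\Fix(A)=\dim\ker(T-1)$. For $Y\subseteq V\cup S$, let $U(Y)$ be the space of linear forms in $\xi$ spanned by the coordinates of $x(\xi,0)$ on $Y$.

A \BF{realisation of order $m$} is a code with transfer matrix $T^{\oplus m}$ and dimension at most $md_v$ at each $v\in V$. It \BF{saves} $\sigma$ if its dimension at some $v$ is at most $md_v-\sigma$. We call $(D,S)$ \BF{irreducible} if $H_F(D^{-\{v\}})>H_F(D)$ for all $v\in V$. It suffices to bound the size of irreducible pairs.

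\begin{lemma}\label{lem:tight}
Let $(D,S)$ be irreducible, $B\subseteq V$ and $n\ge2$. There is a code of dimension $d-h$ on $B$ and $d$ elsewhere, with $n\le h\le d/n$, such that no realisation of order at most $n$ saves $h/n$.
\end{lemma}

\begin{proof}
For $a\in\mathbb R_{>0}^V$, define $H(a)$ like $H_F(D)$, but with the constraints $d_v\le a_vd$ on $V$. This function is bounded and monotone, and direct sums show that it is concave. Hence it is continuous. A vertex of dimension $kd$ can store a basis of all the forms held by its in-neighbours, so
$$
H(\mathbf 1+k\mathbf 1_v)\ge H_F(D^{-\{v\}})>H(\mathbf 1)\qquad(v\in V).
$$
Let $a=\mathbf 1-\epsilon\mathbf 1_B$, where $0<\epsilon\le1/n$ is rational and so small that $H(a+k\mathbf 1_v)>H(a)$ for all $v$. By concavity, each number $H(a-\epsilon n^{-2}\mathbf 1_v)$ is less than $H(a)$. Take a code of dimensions $a_vd$ whose value exceeds all these numbers, with $h=\epsilon d\ge n$. A realisation has the same value, so it cannot have order at most $n$ and save $h/n$.
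\end{proof}

Suppose from now on that Theorem \ref{th:reduction} fails for some $k\ge1$. Take an ultraproduct of irreducible pairs of increasing size, together with their fields. Then $V$ is infinite. By Lemma \ref{lem:tight}, for every internal $B\subseteq V$ there is a \BF{tight} code: it has dimension $d-h$ on $B$ and $d$ elsewhere, both $h$ and $d/h$ are infinite, and
\begin{itemize}
\item[(T)] no realisation of finite order saves $\epsilon h$, for any real $\epsilon>0$.
\end{itemize}
The constants in $O(\cdot)$ depend only on $k$, and we ignore the rounding of infinite dimensions. Reversing all arcs and transposing all maps preserves (T). Thus each statement below has a \BF{dual}.

\begin{lemma}\label{lem:chains}
The set $V$ can be partitioned into at most $8k^2$ chains of the reachability order of $G$.
\end{lemma}

\begin{proof}
Take a tight code and an antichain $Y$. No path meets $Y$ twice, so applying a map $1+N_v$ to the value at each $v\in Y$ changes $T$ by a linear function of $N=\bigoplus N_v$. The kernel $\mathcal N$ of this function has codimension at most $k^2d^2$.

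We use the trace argument for Gerstenhaber's theorem \cite{MOR91}. If all members of $\mathcal N$ are nilpotent, then polarising the second coefficient of the characteristic polynomial gives $\mathrm{tr}(NN')=0$ on $\mathcal N$. The trace form is nondegenerate, so $\dim\mathcal N\le\frac12\sum_Yd_v^2$. Therefore, as long as $\sum_Yd_v^2>2k^2d^2$, some $N\in\mathcal N$ has the eigenvalue $-1$, and we can lower one $d_v$ without changing $T$. If $|Y|>8k^2$, repeating this brings some dimension below $d/2$, contrary to (T). Now apply Dilworth's theorem.
\end{proof}

\subsection{Strips}

Fix a tight code and an internal partition of $V$ into finitely many chains. A \BF{point} is a pair $(L,g)$, where $g$ is a gap of $V$ and $L$ is a chain meeting every neighbourhood of $g$. Its neighbourhoods are the intersections of $L$ with those of $g$. Write $\alpha\to\alpha'$ if there is an arc from every neighbourhood of $\alpha$ to every neighbourhood of $\alpha'$. The strongly connected components of this relation are called \BF{components}.

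Arcs go forwards, so all points of a component $\cC$ have the same gap $g$. A small enough neighbourhood of $g$ meets only chains with a point at $g$, and each arc inside it comes from an arrow between these points. Let $R$ be its intersection with the chains of $\cC$; we call this a neighbourhood of $\cC$. No path of $G$ leaves $R$ and returns to it. For $Y\subseteq R$, let $\partial Y$ be the set of in-neighbours of $Y$ outside $R$, including those in $S$.

A \BF{strip} consists of $R$ and finitely many \BF{marks} $t_0<\dots<t_n$ on the left of $g$. Put $R_{ij}=R\cap(t_i,t_j]$. These sets are \BF{runs}, and the sets $R_{i,i+1}$ are \BF{windows}. We require the following.
\begin{itemize}
\item[(W)] Each window is nonempty, and every vertex of $R$ before it reaches every vertex of $R$ after it.
\end{itemize}
By (G2), each arrow of $\cC$ is witnessed by arcs arbitrarily close to $g$ on the left. So we can choose each window to contain a path that visits all the chains of $\cC$ and then visits them all again, which gives (W). Likewise, we may require each window to have any internal property shared by all small neighbourhoods. To \BF{thin} a strip is to keep a subsequence of its marks. We always start with so many marks that enough remain after our applications of Ramsey's theorem.

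We \BF{prepare} a strip as follows. Thin it so that the maximum number of disjoint paths from $R_{ij}$ to $R_{lm}$, truncated at $2k+1$, has the same value $c$ for all $i<j<l<m$. Replace $R$ by $R_{0n}$. The strip is \BF{wide} if $c=2k+1$ and \BF{narrow} otherwise.

In a narrow strip, choose any $c$ disjoint paths from the first window to the last, and call them \BF{lanes}. A wide strip has no lanes. By Menger's theorem, in a narrow strip some $c$ vertices separate $R_{0j}$ from $R_{j+1,n}$. They lie in $R_{j-1,j+2}$, since they meet $c$ disjoint paths there, and each lane contains one of them. We thin once more so that every lane meets every window, and we discard the first and last marks, without changing $R$. The separators also show that in a narrow strip
\begin{itemize}
\item[(N)] for $i<j$, the map from injections on $R\cap(-\infty,t_i]$ to states on $R\cap(t_j,\infty)$ has rank at most $cd$.
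\end{itemize}

\subsection{Catalytic codes}

A \BF{track} on a path consists of one extra coordinate at each of its vertices. Its value at the first vertex, called its \BF{content}, is imposed from outside. Unless we say otherwise, each later vertex copies the value from its predecessor. A \BF{scratch} coordinate is an extra coordinate at a single vertex.

A \BF{catalytic code} has at most $d_v$ coordinates of its own at each $v$, and in addition borrows some tracks and scratch coordinates. Every coordinate, other than a content, is a linear function of the coordinates at the in-neighbours. We require that, for all inputs and all contents, the output is $T\xi$ and each track is \BF{restored}, that is, ends with its content.

A code \BF{offers} a track on a path if it copies one coordinate along that path and uses it only at the last vertex. Such a track can be lent to catalytic codes on disjoint subpaths without affecting the lender.

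Let $\cX$ be a space of pairs $(\xi,p)$, and let $q$ be a linear form on $\cX$. A \BF{reader} for $q$ is a system of tracks and scratch coordinates which reads the state but does not alter it. Whenever the values it reads are those of $x(\xi,p)$ with $(\xi,p)\in\cX$, it adds $q(\xi,p)$ to one \BF{main track} and restores the others.

A space $E$ of forms in $\xi$ is \BF{fed up to $\delta$} in $J\subseteq R$ if it has a subspace $\sum_LE_L$ of codimension at most $\delta$, with one summand for each lane $L$, such that every form in $E_L$ has a reader of the following kind. Its main track is on $L$, and is used only by adding values to it within $J$. It reads only vertices of $S$ and vertices that reach $\partial J$ in $G$. We call its other tracks \BF{feeding tracks}. The vertices that it reads cannot be reached from $R$.

\begin{lemma}\label{lem:reader}
There is a number $w_0=O(1)$ with the following property. Consider a strip with $c\le2k$ disjoint lanes, each meeting every window, and a run of $w_0$ windows, called a \BF{slot}. Let $E$ be fed up to $\delta$ in each window, and let $\Phi$ be a space of forms on $\cX$. Suppose that, for each window $J$ of the slot, $E$ and the coordinates on $J\cup\partial J$ span a subspace of codimension at most $\delta$ in $\Phi$.

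Then all forms in a subspace of codimension $O(\delta)$ in $\Phi$ have readers in the slot, with main track on any prescribed lane. Apart from feeding tracks, each reader uses $O(1)$ tracks on the lanes and $O(1)$ scratch coordinates at each other vertex of the slot.
\end{lemma}

\begin{proof}
Use the main track $b_0$ and one track $b_i$ on each lane. A path between two lanes with no inner vertex on a lane lets us add a multiple of one track to the other. By (W), such paths connect the lanes strongly within any three consecutive windows, and by the pigeonhole principle one pattern of connections occurs repeatedly. We can also rescale tracks and combine the two tracks that share a lane. Hence we can apply any element of $GL_{c+1}(F)$ to $(b_0,\dots,b_c)$ within $O(1)$ windows.

Choose $c+1$ well separated windows $J_0,\dots,J_c$. Within the next two windows, each vertex of $J_j\cup\partial J_j$ has a path to a lane. We stop these paths at their first lane vertex and choose them to form a forest inside $R$, along which values can be summed. Let $U_{ji}$ be spanned by the coordinates sent to lane $i$ and by the part of $E$ fed to lane $i$ in $J_j$. Then any $u_{ji}\in U_{ji}$ can be added to $b_i$, and $\sum_iU_{ji}$ has codimension at most $2\delta$ in $\Phi$.

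Apply an invertible matrix to the tracks before stage $j$, and its inverse afterwards. The total effect is to add $\sum_{j,i}y_{ji}u_{ji}$ to $(b_0,\dots,b_c)$, where for each $j$ the vectors $y_{j1},\dots,y_{jc}\in F^{c+1}$ are any independent vectors. Consider the map
$$
\bigoplus_{j,i}U_{ji}\to F^{c+1}\otimes\Phi,\qquad(u_{ji})\mapsto\sum y_{ji}\otimes u_{ji}.
$$
If $y_{ji}$ is the $j$th unit vector for all $i$, its image has codimension at most $2(c+1)\delta$. The same therefore holds for generic $y_{ji}$, and these have the required independence. Every $q$ with $(1,0,\dots,0)\otimes q$ in the image has a reader.
\end{proof}

The dual of a reader is a \BF{writer}. A writer for an injection $\pi$, placed in a slot, restores all its tracks. It makes an injection in the slot and at vertices outside $R$ reachable from $R$, and may add directly to the output. Its effect on the output, and on the part of $R$ beyond the window following the slot, is that of $b\pi$, where $b$ is the value of the main track.

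\subsection{Recoding a strip}

Put $\eta=d/(8k+8)$.

\begin{lemma}\label{lem:recode}
There are constants $w,C,\epsilon_0>0$, depending only on $k$, with the following property. Consider a prepared strip. If it is wide, let $\delta=\epsilon_0d$. If it is narrow, let $\delta\le\epsilon_0d$ be infinite, and suppose that the following hold for some finite $\lambda$, fixed before the number of marks.
\begin{itemize}
\item[(H1)] Some space $E$ with $[U(\partial R_{0n}):E]\le\lambda\delta$ is fed up to $\delta$ in each window. The dual statement also holds.
\item[(H2)] For $i<j<l<m$, the map from injections on $R_{ij}$ to states on $R_{lm}$ has rank at least $cd-\lambda\delta$.
\end{itemize}
Then the strip can be thinned so that the following holds. Let $I$ be a run consisting of $w$ windows, a run $I_0$, and $w$ more windows. Let $J$ be a run of $w$ windows disjoint from $I$.
\begin{itemize}
\item[(a)] There is a catalytic code which offers $\eta$ tracks on each lane in $I_0$, and has at most $d_v-\eta$ own coordinates at every other vertex $v$ of $I_0$.
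\item[(b)] Suppose that the strip is narrow, $J$ comes after $I$, and $[U(R_{0n}\cup\partial R_{0n}):E]\le cd-C\delta$. Let $v_0\in I_0\setminus B$ lie on a lane, and suppose that no other lane meets $B$. Then there is a catalytic code with at most $d-\delta$ own coordinates at $v_0$.
\end{itemize}
These codes borrow only $O(d)$ tracks on each lane in $J$, $O(d)$ scratch coordinates at each other vertex of $J$, and the feeding tracks, or their duals, for $O(d)$ forms.
\end{lemma}

\begin{proof}
By duality we may assume that $J$ comes after $I$. In $J$, leave two windows free and then place four slots, each followed by a window. Let $t_i$ be the end of the first window of $J$, and let $\cX_i$ consist of the pairs $(\xi,p)$ with $p$ supported on $R\cap(-\infty,t_i]$. We shall change the code on $I$ and correct the resulting error in the slots. The first step identifies the errors that the slots can handle.

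\begin{claim}\label{claim:spaces}
After thinning, there are a space $Q$ of forms on $\cX_i$, a subspace $Q_0\subseteq Q$ of forms in $\xi$ alone, and decompositions $M_v=P_v\oplus P'_v$ for $v\in I$, with the following properties. Here $\bar Q$ is the restriction of $Q$ to $p=0$, and $\rho=[\bar Q:Q_0]$.
\begin{enumerate}
\item $\dim P'_v=O(\delta)$, and $x_v(\xi,0)\in P'_v$ whenever $\bar Q$ vanishes on $\xi$.
\item $\rho\le kd$. If the strip is narrow, then $\rho\le cd+O(\delta)$. In case (b), $\rho\le cd-C\delta+O(\delta)$.
\item If the strip is narrow, every $q\in Q$ has readers in slots 1 and 3, and every $\pi\in\bigoplus P_v$ has writers in slots 2 and 4, all with main track on the first lane. If it is wide, $Q$ is spanned by coordinates in slot 1, and the effect of each $\pi$ on the output can be reproduced by an injection in slot 4.
\item Every window of $I$ contains a set $\Delta$ of $O(1)$ vertices such that, for all $v\in I$, we have $[U(v):U(\Delta)]\le d/4$ and $[W(v):W(\Delta)]\le d/4$. Here $W(Y)$ is the image in the dual space $Q^*$ of the injections on $Y$.
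\end{enumerate}
\end{claim}

\begin{proof}
Suppose that the strip is narrow. For a run $Y$, let $E(Y)=E+U(\partial Y)$. If $j\ge1$ and $Y$ starts at least one window after $t_j$, let $\Phi^j(Y)$ be the space of forms on $\cX_j$ spanned by $E(Y)$ and the coordinates on $Y$. Then
\begin{equation}\label{eq:range}
\dim E+cd-\lambda\delta\le\dim\Phi^j(Y)\le\dim E(R_{0n})+cd.
\end{equation}
The lower bound follows from (H2) by setting $\xi=0$. For the upper bound, if $E(R_{0n})$ vanishes on $\xi$, then the state on $Y$ is the effect of an injection on $R\cap(-\infty,t_j]$, and (N) applies.

By (H1), both $\dim E(Y)$ and $\dim\Phi^j(Y)$ range over intervals of length at most $2\lambda\delta$. By Ramsey's theorem, we thin so that each varies by at most $\delta$, and likewise for their duals. We keep $I$ and $J$ away from the first two and last two windows.

Let $J'$ be the run from slot 1 to slot 4. Lemma \ref{lem:reader} gives a subspace $Q$ of codimension $O(\delta)$ in $\Phi^i(J')$ with readers in slots 1 and 3. Put $Q_0=Q\cap E(J')$. It has codimension $O(\delta)$ in $E(R_{0n})$, so property 2 follows from \eqref{eq:range} and the hypothesis of (b). Comparing $\Phi^1(J')$ with $\Phi^1(R_{2,n})$ and setting $p=0$, we obtain $[U(I):\bar Q]=O(\delta)$. Now apply the dual of Lemma \ref{lem:reader} to slots 2 and 4, in each case with the space belonging to the run from $I$ to that slot. This gives a space $\mathcal P$ of injections on $I$, of codimension $O(\delta)$, with writers in both slots.

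If the strip is wide, thin so that $\dim U(Y)$ and its dual vary by at most $\delta$. Let $Q$ be spanned by coordinates in slot 1 that form a basis of $U(\text{slot 1})$, and let $Q_0=0$. Let $\mathcal P$ consist of the injections on $I$ whose effect on the output can be reproduced in slot 4. Again $[U(I):\bar Q]$ and the codimension of $\mathcal P$ are $O(\delta)$.

In both cases, the values $x_v(\xi,0)$ with $\xi$ in the kernel of $\bar Q$ form a space of dimension $O(\delta)$. Choose $P_v\subseteq\mathcal P\cap M_v$ maximal among the subspaces that meet this space trivially, and choose a complement $P'_v$ containing this space. This gives properties 1 and 3.

The construction works for the windows defined by any increasing tuple of marks, and $Q$ depends only on the marks of $J$. So we may thin again, until
$$
\max_{\Delta\subseteq Y}\bigl(\dim U(\Delta)-|\Delta|d/8\bigr)
\qquad\text{and}\qquad
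\max_{\Delta\subseteq Y}\bigl(\dim W(\Delta)-|\Delta|d/8\bigr)
$$
each vary by at most $d/8$, over all $J$ and all runs $Y$ ending at least one window before $t_i$. (We treat separately the runs that end where $J$ begins, and run the same argument with $Y$ allowed to end at $t_i$.) Both dimensions are $O(d)$, so a maximiser $\Delta$ for a window of $I$ has $O(1)$ vertices. Comparing with the maximum for $Y=I$, we see that adding a vertex of $I$ to $\Delta$ raises the dimension by at most $d/4$. To make this comparison valid when $I$ and $J$ are adjacent, we simply leave one further window of $J$ unused at its start. The union of the two maximisers gives property 4.
\end{proof}

The second step changes the code on $I$. In case (a), put $r_v=\dim P_v-\eta$ for $v\in I_0$. In case (b), put $r_{v_0}=\dim P_{v_0}-\delta$. For all other $v\in I$, put $r_v=\dim P_v$. If $\epsilon_0$ is small, then
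\begin{equation}\label{eq:r}
r_v\ge d-d/(4k+4)\qquad(v\in I).
\end{equation}
Let $G'=G[I]$. In case (a), add to $G'$ one node $\omega$ for each lane, with $r_\omega=\eta$. It has an arc from the last vertex of the lane before $I_0$, and an arc to the first vertex of the lane after $I_0$.

Each node $v$ of $G'$ will hold a vector $z_v\in F^{r_v}$. Define values $x'_v$ in topological order. Let $y_v=\sum_uA_{uv}x'_u$, and put $x'_v=y_v$ outside $I$. On $G'$, let $\psi_v$ be the $P_v$-component of $y_v$ and put
\begin{equation}\label{eq:family}
\Lambda_vz_v=\Psi_v\psi_v+\sum_{(u,v)\in G'}\Xi_{uv}z_u,\qquad
\phi_v=\Theta_vz_v,\qquad
x'_v=y_v-\psi_v+\phi_v.
\end{equation}
The matrices $\Lambda,\Psi,\Xi,\Theta$ are arbitrary, with $\Lambda_v$ invertible. A node $\omega$ has only the first equation, without the term in $\psi$.

Vertex $v$ stores $y_v-\psi_v\in P'_v$ and $z_v$, and each $z_\omega$ is copied along its lane through $I_0$. This code has the dimensions and offers the tracks required in (a) or (b). Its values are $x'=x(\xi,\pi(\xi))$, where $\pi(\xi)=\phi-\psi\in\bigoplus P_v$. By property 1 and induction, $\pi(\xi)=0$ whenever $\bar Q$ vanishes on $\xi$. We next show that no information need be lost. Let $\mathcal K$ be the common kernel of $Q_0$.

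\begin{claim}\label{claim:rank}
For generic matrices in \eqref{eq:family}, the map $\mathcal K\to Q^*$ given by evaluation at $(\xi,\pi(\xi))$ has rank at least $\rho$.
\end{claim}

\begin{proof}
Consider the \BF{open system} obtained by omitting the first two equations of \eqref{eq:family}. Its arguments are $\xi\in\mathcal K$ and the $\phi_v$. Its results are the $\psi_v$ and the value of $Q$ at $(\xi,\phi-\psi)$. For $X,Y\subseteq I$, let $f(X,Y)$ be the rank of the map from $(\xi,\phi_X)$ to $(Q,\psi_Y)$, when the other $\phi_v$ are zero. We first show that the generic rank in the claim is at least the minimum of
\begin{equation}\label{eq:cut}
f(X\cap I,Y\cap I)+\sum_{v\in K}r_v
\end{equation}
over all partitions $(X,K,Y)$ of the nodes of $G'$ with no arc from $X$ to $Y$.

Form the matrix with columns $\xi,\phi,\psi,z$, whose rows are the equations defining $\phi,\psi,z$ and the forms in $Q$. Its unspecified entries are those of $\Lambda,\Psi,\Xi,\Theta$. By elimination, its generic rank is the rank in the claim plus $N:=2\sum\dim P_v+\sum r_v$.

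Take an optimal cover in Theorem \ref{th:completion}. We may assume that it is minimal under inclusion, so it consists of whole blocks. Let $X$ be the set of nodes whose $z$-columns are not in the cover, and $Y$ the set of nodes whose $z$-rows are not in the cover. The blocks $\Lambda$ show that $X\cap Y=\emptyset$, and the blocks $\Xi$ show that no arc goes from $X$ to $Y$. The rest of the cover consists of the $\phi$-rows of $X$ and the $\psi$-columns of $Y$. Pivoting on the remaining $\phi$-rows and $\psi$-columns, we find that the value of the cover is $N$ plus \eqref{eq:cut}.

Fix such a partition, and abbreviate the two terms of \eqref{eq:cut} to $f$ and $r(K)$. We must prove that $\rho\le f+r(K)$. The original code is obtained from the open system by setting $\phi=\psi$, which makes $\phi$ a linear function of $\xi$. Impose on $\xi$ the following condition, of codimension at most $f$:
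\begin{itemize}
\item[($*$)] the open system, driven by $\xi$ and $\phi_X$ alone, gives zero on $Q$ and on $\psi_Y$.
\end{itemize}
If also $\phi_v=0$ on $K\cap I$, then by induction $\phi_v=\psi_v=0$ on $Y\cap I$, and so $\bar Q$ vanishes on $\xi$. Therefore
\begin{equation}\label{eq:oldcut}
\rho\le f+\sum_{v\in K\cap I}\dim P_v.
\end{equation}
We may thus assume that $K$ meets $I_0$, and in case (b) that $v_0\in K$. By \eqref{eq:r} and $\rho\le kd$, we may also assume that $|K\cap I|\le2k$. If $w\ge3(2k+1)$, then on each side of $I_0$ there are three consecutive windows of $I$ that miss $K$. By (W), either the first of the three lies in $Y$ or the last lies in $X$. So one of the following cases occurs.

\begin{enumerate}
\item \emph{A window before $I_0$ lies in $Y$.} Let $K_1$ and $K_2$ be the parts of $K\cap I$ before and after it. Then $K_2\ne\emptyset$. Impose ($*$) and $\phi_{K_1}=0$. As above, the $P_v$-components of the state vanish on that window. With $O(\delta)$ further conditions, the state vanishes on its set $\Delta$. By property 4, with at most $|K_2|d/4$ more it vanishes on $K_2$. Then $\bar Q$ vanishes on $\xi$, whence
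$$
\rho\le f+r(K_1)+O(\delta)+|K_2|d/4\le f+r(K).
$$

\item \emph{A window after $I_0$ lies in $X$.} Apply the same argument to the transpose of the open system. The input $\xi$ is replaced by $q\in Q$, the value $x_v$ by the form $p_v\mapsto q(0,p_v)$, its $P_v$-component by the restriction of this form to $P_v$, and $U$ by $W$.

\item \emph{A window before $I_0$ lies in $X$ and a window after $I_0$ lies in $Y$.} Then $K\cap I$ separates these windows, so the strip is narrow and $K$ meets every lane between them. If $|K\cap I|>c$, then \eqref{eq:r} gives $r(K)\ge cd+d/2\ge\rho$. Otherwise $K\cap I$ consists of one vertex on each lane.

In case (a), if this vertex is in $I_0$, then the node $\omega$ of its lane has an in-neighbour in $X$ and an out-neighbour in $Y$. So $\omega\in K$, and \eqref{eq:oldcut} applies. In case (b), $K$ misses $B$, so $r(K)\ge cd-O(\delta)$. This is at least $\rho$ when $C$ is large enough.\qedhere
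\end{enumerate}
\end{proof}

The last step corrects the error. Consider the two maps $Q\to\bar Q$ given by $q\mapsto q(\xi,0)$ and $q\mapsto q(\xi,\pi(\xi))$. The second fixes $Q_0$, so by Claim \ref{claim:rank} both are onto. Hence a generic tuple $q$ of $\dim\bar Q\le kd$ elements of $Q$ is sent to a basis by both. Put $e=q(\xi,0)$ and write $\pi(\xi)=\Pi e$, where the columns of $\Pi$ lie in $\bigoplus P_v$. Define $\Gamma$ by $\Gamma b=q(0,\Pi b)$. Then $q(\xi,\Pi e)=(1+\Gamma)e$, so $1+\Gamma$ is invertible.

If the strip is wide, use scratch coordinates to compute $e$ from slot 1 at a vertex of slot 2. Send it on to slot 4, and there cancel the effect of $\Pi e$ on the output.

If the strip is narrow, take $\dim\bar Q$ main tracks with contents $b$, and proceed as follows.
\begin{itemize}
\item In slot 1, read $(1+\Gamma)^{-1}q$. The tracks now hold $b+e$.
\item In slot 2, write $-\Pi$. On the output and on the later slots, the state now agrees with $x(\xi,-\Pi b)$.
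\item In slot 3, read $-q$. The tracks hold $b+e-(e-\Gamma b)=(1+\Gamma)b$. Multiply them by $(1+\Gamma)^{-1}$.
\item In slot 4, write $\Pi$.
\end{itemize}
The output is $T\xi$ and all tracks are restored.
\end{proof}

The codes in part (a) offer tracks as well as borrow them, so they can supply each other.

\begin{lemma}\label{lem:tracks}
Every prepared strip with enough marks is narrow. For any choice of lanes, it has a window which is covered by the lanes, and in which some realisation of order $O(1)$ offers $\eta$ tracks on each lane.
\end{lemma}

\begin{proof}
Lemma \ref{lem:recode} applies with $E=0$, $\delta=\epsilon_0d$ and $\lambda=2k/\epsilon_0$, and no feeding tracks are needed. Choose $m=O(1)$ so that $m\eta$ bounds the number of tracks per lane, and of scratch coordinates per vertex, borrowed in (a).

Take two disjoint runs $I$ and $I'$ as in that lemma, with $I$ first. Let each of $I_0$ and $I'_0$ contain $m$ disjoint runs of $w$ windows, and one spare window. Take $m$ codes recoded on $I$, each borrowing in a different run in $I'_0$. Take $m$ codes recoded on $I'$, each borrowing in a different run in $I_0$. Each family has enough tracks and unused coordinates to serve the other.

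Values in $I$ do not depend on later vertices, so the tracks borrowed in $I_0$ are restored. Hence the first family works correctly and restores the tracks borrowed in $I'_0$. Hence the second family works correctly too. We obtain a realisation of order $2m$. In a spare window it offers $m\eta$ tracks on each lane, and it saves $m\eta$ at every other vertex. By (T) there is no other vertex. In particular the strip has lanes, so it is narrow.
\end{proof}

\subsection{A partition into paths}

Given a partition of $V$ into paths, we write $u^+$ for the successor of $u$ on its path. The next proof uses a directed variant of vital linkages \cite{RS09} and the alternating cycle argument of Dulmage and Mendelsohn \cite{DM58}.

\begin{lemma}\label{lem:levels}
There are an internal partition of $V$ into finitely many paths and an internal \BF{level} function $\beta\ge0$, vanishing exactly on their first vertices, with the following property. Whenever $u^+$ exists, we have $\beta(u)<\beta(u^+)$, and $\beta(v)\le\beta(u^+)$ for every arc $(u,v)$ of $G$.
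\end{lemma}

\begin{proof}
Call a partition of $Y\subseteq V$ into paths \BF{taut} if every family of disjoint paths in $G[Y]$ that links all its first vertices to all its last vertices, in any order, covers $Y$. By splicing paths, the restriction of a taut partition to an interval is taut. Also, suppose that $Y_1,\dots,Y_r$ are disjoint and that no arc goes from $Y_j$ to $Y_i$ for $i<j$. Then a union of taut partitions of the $Y_i$ is taut, since counting first and last vertices shows that each path of a linkage stays in one $Y_i$.

Take $B=\emptyset$ and the chains of Lemma \ref{lem:chains}. We claim that every component has a neighbourhood with a taut partition into at most $2k$ paths. Otherwise (G2) gives a strip in which no window, and hence no run, has such a partition. Prepare it, choosing lanes with as few vertices as possible. By Lemma \ref{lem:tracks} they cover a window, and by minimality they partition it tautly. This is a contradiction.

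The components at one gap can be ordered so that arcs between them go forwards. So every gap has a neighbourhood with a finite taut partition. By (G1), $V$ is a disjoint union of finitely many intervals with such partitions, and therefore has one itself.

On the vertices that are not first, write $v\rightsquigarrow u^+$ if $v=u$ or $(u,v)$ is an arc. Suppose that a simple cycle of this relation contains a step $v\rightsquigarrow v^+$. For each step $v\rightsquigarrow u^+$ of the cycle, make $u$ the new predecessor of $v$, and discard $v$ if $u=v$. As $G$ is acyclic, this links the first vertices to the last vertices while missing a vertex, which is impossible. We may therefore let $\beta$ number the strongly connected components of $\rightsquigarrow$ in a topological order.
\end{proof}

From now on the chains are these paths. One of them is infinite. Let $B$ consist of every second vertex of that path, and fix a tight code for $B$.

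Let $Z_t$ consist of the last vertex of level at most $t$ on each path. By Lemma \ref{lem:levels},
\begin{itemize}
\item[(Z)] every arc of $G$ from a level at most $t$ to a level greater than $t$ has its tail in $Z_t$.
\end{itemize}
Each point determines a gap in the set of levels. The points with a given level gap correspond to the paths that have vertices in all its neighbourhoods. If $\alpha\to\alpha'$, then the level gap of $\alpha'$ is not after that of $\alpha$, whereas its gap in $V$ is not before that of $\alpha$. Hence the points of a component have the same level gap. Moreover, no sequence of arrows joins two different points on the same path. Sequences of distinct components joined by arrows thus have bounded length, and we may argue by induction along arrows.

When discussing a component $\cC$, we restrict $Z_t$ to its paths. We choose strips so that every window contains some $Z_t$. By (Z) and Lemma \ref{lem:tracks}, $c=|\cC|\le2k$, and the paths of $\cC$ serve as lanes. They cover $R$, so no scratch coordinates are needed. Call a path \BF{supplied} if some realisation, of order at most the bound in Lemma \ref{lem:tracks}, offers $\eta$ tracks on it. By that lemma and (G2), every point has a supplied neighbourhood.

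We now measure the information lost along the paths. Pad the code with zeros so that all dimensions are $d$. For levels $s<t$, consider the submatrix of $1-A$ whose rows belong to the vertices $v$ with $s<\beta(v)\le t$, and whose columns belong to their predecessors. It is square. Let $\kappa(s,t)$ be its corank, and let $\kappa_\cC(s,t)$ be the corank of its part on the paths of $\cC$.

By Lemma \ref{lem:levels}, these matrices are block triangular with respect to the levels. So the coranks grow with the interval $(s,t]$ and are subadditive. For a small neighbourhood of a level gap, the matrix is also block triangular with respect to the components at that gap. Thus, for all $(s,t]$ inside such a neighbourhood,
\begin{equation}\label{eq:kappa}
\max_\cC\kappa_\cC(s,t)\le\kappa(s,t)\le\sum_\cC\kappa_\cC(s,t).
\end{equation}
For the dual code we use the levels $1+\max\beta-\beta(v^+)$. This transposes the matrices and exchanges left and right.

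\subsection{Feeding a component}

A \BF{cell} of $\cC$ is the set $R_\cC$ of vertices $v$ on its paths with $\beta(v)>s_\cC$ and $v\le b_\cC$. Here $s_\cC$ is a level on the left of the gap and $b_\cC$ is a vertex on the right, both so close to it that $R_\cC\cup Z_{s_\cC}\subseteq R$. Let $\ext(\cC)$ be the set of in-neighbours of $R_\cC$ that are not on the paths of $\cC$. By (Z), $\partial Y\subseteq\ext(\cC)$ for any $Y\subseteq R_\cC$ that comes after some $Z_t\subseteq R$.

Let $s_\cC\le s<t$ be levels on the left of the gap, and suppose that the values on $\ext(\cC)$ are zero. By (Z), the values on $Z_s$ determine those on the vertices of the cell of level greater than $s$. Moreover,
\begin{equation}\label{eq:kernel}
\text{the resulting map }F^{cd}\to F^{cd},\ x_{Z_s}\mapsto x_{Z_t},\text{ has corank }\kappa_\cC(s,t).
\end{equation}
Indeed, if $x_{Z_t}=0$, then all values in the cell above level $t$ vanish, and the remaining equations are those of the matrix defining $\kappa_\cC(s,t)$. Conversely, a kernel vector of that matrix, extended by zero, satisfies all the equations. Taking $s=s_\cC$, we obtain
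\begin{align}
[U(R_\cC):U(Z_t)+U(\ext(\cC))]&\le\kappa_\cC(s_\cC,t),\label{eq:back}\\
[U(\{v\in R_\cC:\beta(v)>t\}):U(\ext(\cC))]&\le cd-\kappa_\cC(s_\cC,t).\label{eq:forward}
\end{align}
We say that the cell has \BF{loss at most $\theta$} if $\kappa_\cC(s_\cC,t)\le\theta$ for all $t$ on the left of the gap.

A \BF{base} is a choice of a cell for every component, such that each $\ext(\cC)$ is covered by
\begin{itemize}
\item the cells of finitely many other components with an arrow to $\cC$, called its \BF{parents}, and
\item finitely many vertices, each with an arc into every neighbourhood of some point of $\cC$.
\end{itemize}
Bases exist, with cells as small as we like. To see this, proceed by induction and consider the points on the paths outside $\cC$. For a point with an arrow to $\cC$, take the cell of its component. For any other point, take a neighbourhood that sends no arc to some neighbourhood of $\cC$. By (G1), finitely many of these sets cover those paths, up to finitely many vertices. Any small enough cell of $\cC$ then has the required property.

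\begin{lemma}\label{lem:feed}
For every base and every component $\cC$ there is a finite $\lambda\ge1$ with the following property. Suppose that the cells of all iterated parents of $\cC$ have loss at most $\theta$, and that $\theta/\delta$ is finite. Then there is a space $E$ with
$$
[U(\ext(\cC)):E]\le\lambda\theta
$$
which is fed up to $\delta$ in every small neighbourhood of $\cC$. The feeding tracks lie on supplied paths that do not depend on the form. Their number for each form has a finite bound that does not depend on the neighbourhood.
\end{lemma}

Once this bound is fixed, being fed in this way is an internal property. So by (G2) we may require it of all windows of a strip.

\begin{proof}
We use induction. Let $\delta'=\delta/N$ for a large finite $N$. Let $\cC'$ be a parent, and let $E'$ and $\lambda'$ be given by the lemma for $\cC'$ and $\delta'$. For a small neighbourhood $Y$ of $\cC'$, put $\Phi(Y)=E'+U(Y\cup\partial Y)$. By \eqref{eq:back}, this is a subspace of codimension at most $(1+\lambda')\theta$ in $E'+U(R_{\cC'}\cup\ext(\cC'))$.

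Since $\theta/\delta'$ is finite, there is $Y_0$ such that $\Phi(Y)$ has codimension at most $\delta'$ in $\Phi(Y_0)$ for all neighbourhoods $Y\subseteq Y_0$. Apply (G2) and Lemma \ref{lem:reader}, with $p=0$. We obtain slots arbitrarily close to the gap of $\cC'$ on the left, each with readers for a subspace of codimension $O(\delta')$ in $\Phi(Y_0)$.

Take an arrow from a point of $\cC'$ on a path $L'$ to a point of $\cC$ on a path $L$, and let $J$ be a neighbourhood of $\cC$. By (G2), the arcs from $L'$ to $L\cap J$ have tails arbitrarily close to the gap of $\cC'$ on the left. Where the paths of $\cC'$ are supplied, choose in order a slot, such a tail $a_1$, a second slot, a further window, and another such tail $a_2$.

Let $u$ have readers in both slots. Add $u$ to a track on $L'$ in the first slot and subtract it in the second. This track is restored, and its values at $a_1$ and $a_2$ differ by $u$. Using the two arcs, add the first value to a main track on $L$ and subtract the second. This is a reader for $u$. All vertices of $V$ that it reads reach $a_2\in\partial J$. Hence $\Phi(Y_0)$ is fed up to $O(\delta')$ in $J$.

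Let $E$ be the sum of the spaces $\Phi(Y_0)$ over all parents, and of the spaces $U(a)$ for the finitely many vertices $a$ in the cover of $\ext(\cC)$. The latter are fed directly. For large $N$ the lemma follows, with $\lambda=1+\sum(1+\lambda')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:reduction}]
Fix a base for the code and a base for its dual. For each level gap, choose a neighbourhood $(s,t]$ in which \eqref{eq:kappa} holds, such that $s\ge s_\cC$ for all components $\cC$ at that gap and $t$ satisfies the dual condition. By (G1), finitely many of these intervals cover all but finitely many levels. Let $\theta$ be the largest value of $\kappa(s,t)$ among them.

Since $B$ is infinite, one of these intervals contains the level of a vertex $v\in B$. The padding at $v$ gives $h$ zero rows in the diagonal block of that level. Hence $\theta\ge h$. Every level gap lies inside one of the chosen intervals, so by \eqref{eq:kappa} every component satisfies $\kappa_\cC\le\theta$ near its gap. Also $\theta/d$ is finite, since a kernel vector is determined by its values on $Z_s$.

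\begin{claim}\label{claim:loss}
Every cell of the fixed base has loss at most $\epsilon\theta$, for every real $\epsilon>0$.
\end{claim}

\begin{proof}
Assume this for the iterated parents of $\cC$. Let $\delta=\epsilon\theta/(C+1)$, where we may suppose that $\delta\le\epsilon_0d$. Suppose that $\kappa_\cC(s_\cC,t)>(C+1)\delta$ for some $t$ on the left of the gap.

The constant $\lambda$ of Lemma \ref{lem:feed} does not depend on the bound on the losses, and by induction we may take that bound to be $\delta/\lambda$. This gives a space $E$, fed up to $\delta$, with $[U(\ext(\cC)):E]\le\delta$. For the dual code, choose a second base whose cells are so small that they all have loss at most $\theta$, and apply the dual of Lemma \ref{lem:feed} to it.

Take a prepared strip of $\cC$ after $Z_t$, so close to the gap that it lies in both cells of $\cC$ just used, that its lanes are supplied, and that $\kappa_\cC\le\theta$ on it. Choose its windows so that the feeding and its dual are possible in each. Then (H1) holds. By \eqref{eq:kernel}, the ranks in (H2) are at least $cd-h-\theta\ge cd-2\theta$, so (H2) holds as well. Finally, \eqref{eq:forward} gives
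$$
[U(R_{0n}\cup\partial R_{0n}):E]\le cd-\kappa_\cC(s_\cC,t)+\delta\le cd-C\delta.
$$

Apply Lemma \ref{lem:recode}(b). If $B$ meets a lane, choose $v_0\notin B$ on that lane, and otherwise choose any $v_0$. The resulting catalytic code borrows a finite multiple of $d$ tracks, on finitely many supplied paths. Finitely many realisations offer all these tracks. Together with the catalytic code, they form a realisation of finite order that saves $\delta\ge\epsilon h/(C+1)$. This contradicts (T).
\end{proof}

Let $(s,t]$ be a chosen interval with $\kappa(s,t)=\theta$, and consider the gap for which it was chosen. By Claim \ref{claim:loss} and \eqref{eq:kappa}, we have $\kappa(s,t')\le\theta/3$ for all $t'$ on the left of this gap. By (G2), the same holds for some $t'<t$ on the right. The dual of the claim gives $\kappa(t',t)\le\theta/3$. Therefore
$$
\theta=\kappa(s,t)\le\kappa(s,t')+\kappa(t',t)\le2\theta/3,
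$$
which contradicts $\theta\ge h>0$. Thus irreducible pairs have bounded size.
\end{proof}

Our proof gives no estimate for $n(k)$.

\begin{question}
Can $n(k)$ be taken to be a polynomial in $k$?
\end{question}

\end{document}
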